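# A PRIMAL PROOF THAT SOLVABLE GENERALIZED LINEAR COMPLEMENTARITY PROBLEMS ARE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian proved that a generalized linear complementarity problem has a solution exactly when an associated linear program has one for some cost vector satisfying certain Z-matrix conditions, and that for such a cost vector every optimal point solves the complementarity problem. A shorter proof is given under the same hypotheses. A single identity moves any feasible point that is not complementary to a cheaper feasible point. The duality theorem, the matrix splitting and the case distinction of the original proof are not needed.

---

This note gives an elementary proof of the main theorem of Mangasarian [9]. Let $k\geqq 2$, let $M^1,\ldots,M^k$ be real $m\times n$ matrices, let $q^1,\ldots,q^k\in R^m$, and put $w^i(x)=M^ix+q^i$. The generalized linear complementarity problem asks for an $x\in R^n$ with

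$$w^i(x)\geqq 0,\quad i=1,\ldots,k,\qquad \prod_{i=1}^k w^i_j(x)=0,\quad j=1,\ldots,m. \tag{1}$$

Subscripts indicate components, and all vector inequalities, including strict ones, are componentwise. The ordinary linear complementarity problem is the case $k=2$, $m=n$, $w^2(x)=x$, and the problem of Cottle and Dantzig [1] is another special case. Nonnegative numbers have product zero exactly when the least of them is zero, so (1) has the same solutions as the piecewise-linear system studied by Eaves [6],

$$\min_{1\leqq i\leqq k} w^i_j(x)=0,\qquad j=1,\ldots,m. \tag{2}$$

Extending his work on the ordinary problem [8,10], Mangasarian [9] characterized the solvability of (1) by means of the linear program

$$\text{Minimize } p^Tx\quad\text{subject to}\quad x\in S=\{x\in R^n\mid w^i(x)\geqq 0,\ i=1,\ldots,k\}. \tag{3}$$

His result is Theorem 1 below. His proof, which is the only earlier proof of the full statement known to us, goes through the dual of (3). Related results for narrower classes have been proved in other ways. Cottle and Pang [2,3] treated the ordinary problem through least elements of polyhedral sets. Mohan and Neogy [11] treated the Cottle–Dantzig problem with a hidden Z-matrix, which corresponds to $c=0$ in Theorem 1. Klaus [7, Proposition 4.1] gives a short proof for that class, again by duality.

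The closest antecedent of our argument is a familiar step in the least-element theory of Z-matrices (see [5,12] and [4, Section 3.11]): if complementarity fails at the index $j$, then $x_j$ can be lowered slightly without loss of feasibility. Our contribution is the rescaled form (7) of this step, which works under the full hypotheses of [9] and proves sufficiency directly. The short construction used for necessity is Mangasarian's own. No cited result is used in the proofs.

The cost vectors under consideration are

$$p=\sum_{i=1}^k (M^i)^Ts^i,\qquad s^i\in R^m,\quad s^i\geqq 0. \tag{4}$$

For such a $p$ the function

$$f(x)=\sum_{i=1}^k (s^i)^Tw^i(x) \tag{5}$$

is nonnegative on $S$ and differs from $p^Tx$ by a constant. Solving (3) therefore means minimizing $f$ over $S$. A Z-matrix is a real square matrix with no positive entry off the diagonal. We write $e$ for the vector of ones in $R^m$ and $e^j$ for the $j$-th unit vector.

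**Theorem 1** (Mangasarian [9]). *Problem (1), or equivalently (2), is solvable if and only if there exist nonnegative vectors $s^1,\ldots,s^k,c\in R^m$, a real $n\times m$ matrix $Q$ and $m\times m$ Z-matrices $Z^1,\ldots,Z^k$ such that*

$$\begin{aligned}
&(a)\quad M^iQ=Z^i+q^ic^T,\qquad i=1,\ldots,k,\\
&(b)\quad a^T:=\sum_{i=1}^k (s^i)^TZ^i\geqq 0,\\
&(c)\quad a+c>0,\\
&(d)\quad \sum_{i=1}^k s^i>0,
\end{aligned} \tag{6}$$

*and such that the linear program (3), with $p$ given by (4), has a solution. Moreover, for any such data, every solution of (3) solves (1) and (2).*

**Proof.** (Necessity) Let $x$ solve (1). Put $s^i_j=1$ if $w^i_j(x)=0$, and $s^i_j=0$ otherwise. Then (6d) holds and $f(x)=0$, so $x$ minimizes $f$ over $S$. Take

$$c=e,\qquad Q=-xe^T,\qquad Z^i=-w^i(x)e^T.$$

Each $Z^i$ has no positive entry, and $M^iQ=-M^ixe^T=Z^i+q^ie^T$, which is (6a). Finally $a^T=-f(x)e^T=0$, which gives (6b) and (6c).

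(Sufficiency) Assume (6). It is enough to show that a point $x\in S$ which does not solve (1) does not minimize $f$ over $S$. For such a point there is a $j$ with $w^i_j(x)>0$ for all $i$, and hence $f(x)>0$ by (6d). For $t\geqq 0$ let

$$x(t)=\frac{x-tQe^j}{1+tc_j}. \tag{7}$$

The $j$-th column of (6a) reads $M^iQe^j-c_jq^i=Z^ie^j$, so

$$w^i(x(t))=\frac{w^i(x)-tZ^ie^j}{1+tc_j},\qquad i=1,\ldots,k. \tag{8}$$

For small $t>0$ the $j$-th component of each numerator is positive. The other components are nonnegative because $Z^i$ is a Z-matrix. Thus $x(t)\in S$. Multiplying (8) by $(s^i)^T$ and summing over $i$ gives

$$f(x(t))=\frac{f(x)-ta_j}{1+tc_j}. \tag{9}$$

This is less than $f(x)$, because $f(x)>0$ and the numbers $a_j,c_j$ are nonnegative and, by (6c), not both zero. Hence every solution of (3) solves (1). □

For comparison, the sufficiency proof in [9] introduces the dual program and distinguishes whether or not $(s^1,\ldots,s^k)$ is optimal for it. In the second case it takes a dual optimum $(y^1,\ldots,y^k)$ from the duality theorem and splits each $Z^i$ as $D-V^i$. It then derives $\sum_i y^i>0$ from a chain of vector relations and concludes by complementary slackness. Identity (8) replaces all of these steps.

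The form of (7) comes from the usual device of homogeneous coordinates. Condition (6a) says that the linear map $(x,\tau)\mapsto M^ix+\tau q^i$ sends $(Qe^j,-c_j)$ to the $j$-th column of a Z-matrix. One subtracts $t$ times this vector from $(x,1)$ and rescales so that the last coordinate is 1 again. When $Q=I$ and $c=0$, this is the classical lowering of $x_j$.

Since the step is explicit, it also bounds the residual of (2) at feasible points that are only nearly optimal. This by-product is not needed for Theorem 1.

**Corollary 1.** *Let $s^i,c,Q,Z^i$ and $p$ be as in Theorem 1, let $\bar x$ solve (3), and let $\delta>0$ be an upper bound for the diagonal entries of $Z^1,\ldots,Z^k$. Then for every $x\in S$ and every $j$,*

$$0\leqq\min_{1\leqq i\leqq k} w^i_j(x)\leqq \gamma_j\,p^T(x-\bar x), \tag{10}$$

*where $\gamma_j=\delta/(a_j+c_jf(\bar x))$ if $f(\bar x)>0$, and $\gamma_j=1/\sum_i s^i_j$ if $f(\bar x)=0$.*

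**Proof.** Let $r=\min_i w^i_j(x)\geqq 0$, and recall that $p^T(x-\bar x)=f(x)-f(\bar x)$. If $f(\bar x)=0$, then (10) follows from $r\sum_i s^i_j\leqq f(x)$ and (6d). Otherwise take $t=r/\delta$. The identities (8) and (9) hold for all $x$ and all $t\geqq0$. Since $tZ^i_{jj}\leqq r$, (8) shows that $x(t)\in S$. Hence $f(\bar x)\leqq f(x(t))$, which by (9) rearranges to

$$t\,(a_j+c_jf(\bar x))\leqq f(x)-f(\bar x).$$

The coefficient of $t$ is positive by (6b) and (6c), and (10) follows. □

The first example traces the step (7) on a problem of Eaves, with the data chosen for it in [9].

**Example 1** [6, p. 100], [9, Example 1]

$$M^1=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix},\quad q^1=\begin{pmatrix}2\\2\end{pmatrix},\quad M^2=\begin{pmatrix}2&-1\\-2&-1\end{pmatrix},\quad q^2=\begin{pmatrix}-1\\-1\end{pmatrix},$$

$$Q=\frac14\begin{pmatrix}1&-1\\-1&-1\end{pmatrix},\quad Z^1=-\tfrac12I,\quad Z^2=I,\quad c=\tfrac14e,\quad s^1=\begin{pmatrix}0\\2\end{pmatrix},\quad s^2=e.$$

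Here $a=(1,0)^T$ and $f(x)=2x_1-4x_2+2$. At $x=(-1,-3)^T$ we have $w^1=(6,4)^T$, $w^2=(0,4)^T$ and $f=12$, so complementarity fails at $j=2$. The step with $t=4$ leads to $\bar x=(0,-1)^T$, where $w^1=(3,3)^T$, $w^2=0$ and $f=6$. This point solves (1). It also solves (3), since $f=6+\frac52w^2_1+\frac32w^2_2$ identically. With $\delta=1$ and $j=2$, the upper bound in (10) is attained at $x$.

The second example shows that the denominator in (7) cannot be omitted.

**Example 2**

$$m=n=1,\quad k=2,\quad w^1(x)=x-1,\quad w^2(x)=x,$$

$$Q=0,\quad Z^1=1,\quad Z^2=0,\quad c=s^1=s^2=1.$$

Conditions (6) hold, and $S=[1,\infty)$. The numerator of (7) does not depend on $t$, while $x(t)=x/(1+t)$ carries any $x>1$ to the solution $1$ at $t=x-1$.

The proof shows what each condition in (6) is for. Condition (a) supplies a feasible move wherever complementarity fails, (d) makes $f$ positive at such a point, and (b) and (c) make the move lower $f$. The question raised in [9], of which problems allow such data to be found easily without knowing a solution, is not addressed here.
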